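# Kronecker-Factored Quasi-Newton Methods Can Stall on Logistic Regression: A Sharp Damping Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of the methods K-BFGS and K-BFGS(L) of Goldfarb, Ren and Bahamou, and show that the convergence theorem stated for K-BFGS(L) is false, already for logistic regression. We analyze the variant covered by that theorem, on any dataset whose classes overlap and whose Hessian at the minimizer differs from its Kronecker approximation in the bias column. The outcome depends on the damping parameter $\mu_1$ and the moving-average parameter $\beta$. If $\mu_1<\beta$, as for the default values, then for all sufficiently large batch sizes $m$ and polynomially decaying step sizes, the gradient norm almost surely has a positive lower limit, from every starting point. If $\mu_1>\beta$, the claimed rate in the number of iterations does hold, but for small steps and an open set of starting points its best constant is $e^{\Theta(m)}$. We also show that, with high probability, the full-memory variant freezes a full-rank hidden layer of arbitrary width in a two-layer tanh network, when the data are bounded and have a bounded density, and the signal, the initial output weights and the steps are small.

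## 1 Introduction

We ask how much can be guaranteed for the Kronecker-factored quasi-Newton (QN) methods of [1]. These methods keep, for each layer, a BFGS or L-BFGS matrix $H$ built from moving averages of batch-averaged secant pairs. A double damping (DD) procedure is meant to control the spectrum of $H$. For a variant of K-BFGS(L), Lemma 2 of [1] asserts that this spectrum stays in a fixed compact subinterval of $(0,\infty)$. Theorem 2 of [1] deduces that, with step sizes $\alpha_k=\alpha k^{-\gamma}$, $\gamma\in(1/2,1)$, and a suitable $\alpha>0$,

$$
\frac1N\sum_{k=1}^N\mathbb E\|\nabla f(\theta_k)\|^2\le C\,N^{\gamma-1}+\frac{C}{m}N^{-\gamma}. \tag{1}
$$

Its hypotheses are a lower-bounded objective with Lipschitz gradient, unbiased stochastic gradients of bounded variance, and bounded activations.

A single sigmoid neuron with the binary entropy loss satisfies these hypotheses, and both statements fail for it. An averaged pair can show negative curvature even though every sample loss is convex. DD then multiplies $H$ by $\mu_1$, which shrinks the next step and hence the next contribution to the moving average. Old contributions decay at rate $\beta$. When $\mu_1<\beta$, new information can vanish too quickly ever to correct the bad pair. We prove that sampling noise drives the method into this state with probability one if it keeps returning near the minimizer and the batches are large enough.

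**Literature Review on Convergence and Failure of QN Methods.** The Kronecker structure in [1] follows KFAC [2], the damping builds on Powell [3], and the analysis uses the framework of [4], which requires uniform eigenvalue bounds. Safeguards that provide such bounds are studied in [5, 6]. The closest later work is [7], which proves a bound of the form (1) for a variant with a different damping rule, denoted $D_{P(I)}D_{LM}$. That rule bounds $\|\tilde y\|^2/\tilde s^\top\tilde y$ by a constant, and our results do not contradict that theorem. Our logistic regression lower bounds do apply to the rule $D_PD_{LM}$ that [7] implements (see Section 3).

Known failures of BFGS and L-BFGS with line searches use constructed nonconvex functions [8, 9, 10] or nonsmooth functions [11, 12]. Our main objective is analytic and strictly convex, and the data need only satisfy a nondegeneracy condition. In spirit, our results are nearest to the counterexample to Adam in [13] and the phase transition in its averaging parameters in [14], although the mechanism differs. We know of no earlier published counterexample to the theorem of [1].

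**Our Contributions.** Items 1–3 concern logistic regression under assumptions AS.1–2 of Section 4.

1. For $\mu_1<\beta$ and large $m$, we prove almost sure non-convergence from every starting point, for every $\alpha>0$ and $\gamma\in(0,1]$.
2. In the same regime, we prove a high-probability floor of order $\min\{1,\log(1/\alpha)/m\}$ on the squared gradient norm at all iterations, for small $\alpha\le1/m$ and starting points away from the minimizer.
3. For $\gamma\in(1/2,1)$, we show that convergence for all batch sizes and starting points holds exactly when $\mu_1>\beta$. The constant in the rate is then $e^{O(m)}$, which is attained for small $\alpha$.
4. For the full-memory variant, we prove that a hidden layer of any width up to the input dimension can freeze, in weak-signal regression with continuous data.

## 2 Kronecker-factored Quasi-Newton Method for a Single Neuron

**The Algorithm.** A layer has weights $W$, an input $a$ with a final coordinate equal to 1, a pre-activation $h=Wa$, and a loss gradient $g$ with respect to $h$. A bar denotes the average over the current mini-batch, which consists of $m$ independent samples. A superscript $+$ denotes a value recomputed on the same batch after all layers have moved. The parameters satisfy
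$$\mu_1\in(0,1),\quad \mu_2\in(0,1],\quad \lambda_A>0,\quad \beta\in[0,1),\quad \alpha_k=\alpha k^{-\gamma},\quad \gamma\in[0,1].$$
The defaults in [1] are $\mu_1=0.2$ and $\beta=0.9$.

> **Algorithm 1** (for each layer). Start with $H_1=I$, $A_1=\mathbb E[aa^\top]$ and $s_0=y_0=0$. For $k=1,2,\dots$:
>
> 1. Set $P_k=(A_k+\lambda_AI)^{-1}$ and $W_{k+1}=W_k-\alpha_kH_k\,\overline{ga^\top}\,P_k$.
> 2. Set $s_k=\beta s_{k-1}+\overline{h^+-h}$, $\;y_k=\beta y_{k-1}+\overline{g^+-g}$, and $A_{k+1}=\beta A_k+(1-\beta)\overline{aa^\top}$.
> 3. Set $\tilde s=\vartheta s_k+(1-\vartheta)H_ky_k$, with the largest $\vartheta\in[0,1]$ such that $\tilde s^\top y_k\ge\mu_1y_k^\top H_ky_k$.
> 4. Set $\tilde y=\vartheta'y_k+(1-\vartheta')\tilde s$, with the largest $\vartheta'\in[0,1]$ such that $\tilde s^\top\tilde y\ge\mu_2\|\tilde s\|^2$.
> 5. If the pair is nonzero and $\tilde s^\top\tilde y\ge\mu_1\tilde y^\top H_k\tilde y$, obtain $H_{k+1}$ by a BFGS or L-BFGS update with $(\tilde s,\tilde y)$. Otherwise set $H_{k+1}=H_k$.

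Steps 3–4 are DD. With L-BFGS, this is Algorithm 5 of [1], the method for which (1) is claimed. We start the averages $s,y$ at zero and drop their common factor $1-\beta$, which does not affect the updates. We write $\mathcal F_k$ for the $\sigma$-field generated by the batches before iteration $k$.

**Logistic Regression.** Take $n$ points $a_i=(x_i,1)$ with labels $z_i\in\{0,1\}$, and let $\sigma(h)=1/(1+e^{-h})$. The objective is
$$
f=\mathbb E_i[f_i],\qquad f_i(\theta)=\log(1+e^{a_i^\top\theta})-z_ia_i^\top\theta .
$$
The quantities $H_k,s_k,y_k$ are now scalars. Put $\tau_k=\alpha_kH_k$ and $p_k=-P_k\overline{\nabla f_i(\theta_k)}$. Then
$$
\theta_{k+1}=\theta_k+\tau_kp_k,\qquad (s_k,y_k)=\beta(s_{k-1},y_{k-1})+\tau_k(u_k,v_k), \tag{2}
$$
where
$$
u_k=\overline{a_i}^{\,\top}p_k,\qquad v_k=\overline{c_{ik}a_i}^{\,\top}p_k,\qquad c_{ik}=\int_0^1\sigma'\big(a_i^\top(\theta_k+t\tau_kp_k)\big)\,dt\in(0,\tfrac14].
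$$
Since the weights $c_{ik}$ vary with $i$, the numbers $u_k$ and $v_k$ can have opposite signs.

Let $R=\max_i\|a_i\|$ and $D=R/\lambda_A$. We repeatedly use the bounds
$$
\frac{I}{R^2+\lambda_A}\preceq P_k\preceq\frac{I}{\lambda_A},\quad \|p_k\|\le D,\quad |u_k|,|v_k|\le R\|p_k\|,\quad \alpha_{k-i}\le(i+1)\alpha_k\ \ (0\le i<k). \tag{3}
$$

## 3 Double Damping and Moving Averages

**Scalar Updating.** For one neuron, BFGS and L-BFGS with any memory coincide.

**Lemma 1.** *If $(s_k,y_k)\ne0$, then*
$$H_{k+1}=\min\{1/\mu_2,\ \max\{s_k/y_k,\ \mu_1H_k\}\},$$
*where $s/0=+\infty$. Hence $H_{k+1}\ge\mu_1H_k$ for all $k$, and*

*(i) $0<H_k\le1/\mu_2$;*

*(ii) if $s_ky_k<0$, then $H_{k+1}\le\mu_1H_k$;*

*(iii) if $s_ky_k\ge0$, then $|s_k|\le H_{k+1}(|s_k|+|y_k|)$.*

*Proof.* Step 3 replaces the ratio $s_k/y_k$ by its maximum with $\mu_1H_k$. Step 4 caps the result at $1/\mu_2$. By induction $H_k\le1/\mu_2$, so the final ratio is at least $\mu_1H_k$ and the test in Step 5 passes. The secant equation forces $H_{k+1}=\tilde s/\tilde y$. This gives the formula, (i) and (ii). For (iii), use $H_{k+1}\ge\min\{1,|s_k|/|y_k|\}$; the case of a zero pair is trivial. ∎

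**An Absorbing State.** Let $\mu_1<\beta$. We call the method *locked* at iteration $k$ if
$$
s_ky_k<0\quad\text{and}\quad\min\{|s_k|,|y_k|\}>\frac{RD\,\tau_{k+1}}{\beta-\mu_1}.
$$

**Lemma 2.** *If the method is locked at iteration $k$, it is locked at all later iterations, whatever batches are drawn. In particular, $\tau_{j+1}\le\mu_1\tau_j$ for $j\ge k$, and the iterates converge.*

*Proof.* By (2) and (3), $s_{k+1}$ and $y_{k+1}$ keep the signs of $s_k$ and $y_k$, and their magnitudes exceed
$$RD\tau_{k+1}\Big(\frac{\beta}{\beta-\mu_1}-1\Big)=\frac{RD\mu_1\tau_{k+1}}{\beta-\mu_1}.$$
Lemma 1(ii) gives $\tau_{k+2}\le\mu_1\tau_{k+1}$, so the method is locked at $k+1$. ∎

**Other Damping Rules and Widths.** The rule $D_PD_{LM}$ of [7] replaces Step 4 by $\tilde y=y_k+\mu_2\tilde s$ and has no skip test. It gives $1/H_{k+1}=\mu_2+1/\max\{s_k/y_k,\mu_1H_k\}$, which satisfies (i)–(iii). Theorems 1 and 2 below use only these three properties, so they also hold for Algorithm 1 with this rule.

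They also give counterexamples of every output width. Take identical labels for all outputs and equal initial rows of $W$. Every pair is then a multiple of the all-ones vector, this vector remains an eigenvector of $H_k$, and each row follows (2).

## 4 Convergence Analysis

We make two assumptions on the data. The proofs for this section are in Appendices A and B.

**AS.1.** *The classes overlap: for every $v\ne0$, some $i$ satisfies $(2z_i-1)a_i^\top v<0$.*

Under AS.1 the $a_i$ span the space, $\nabla^2f\succ0$, and $f(\theta)\ge c\|\theta\|$. So $f$ has a unique minimizer $\theta^*$, and convexity along rays gives
$$\|\nabla f(\theta)\|\ge c\min\{1,\|\theta-\theta^*\|\}. \tag{4}$$

**AS.2.** *The vectors $\mathbb E_i[a_i]$ and $\mathbb E_i[\sigma'(a_i^\top\theta^*)a_i]$ are linearly independent.*

Equivalently, at $\theta^*$ the Hessian $\mathbb E_i[\sigma'a_ia_i^\top]$ and its Kronecker approximation $\mathbb E_i[\sigma']\,\mathbb E_i[a_ia_i^\top]$ have different last columns. Under AS.2 we fix a vector $w$ with
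$$\mathbb E_i[a_i^\top w]=-1,\qquad \mathbb E_i[\sigma'(a_i^\top\theta^*)a_i^\top w]=1. \tag{5}$$

For example, take the five points $(x,z)=(0,0),(0,1),(1,0),(1,1),(1,1)$. They satisfy AS.1, and $\theta^*=(\log2,0)$. The two vectors in AS.2 are proportional to $(3,5)$ and $(4,7)$.

Constants are positive and depend only on the data and on $\mu_1,\mu_2,\lambda_A,\beta$. In Lemma 3 and Theorem 3 they may also depend on $\alpha,\gamma,\theta_1$. They never depend on $m$ or on the iteration count.

**Lemma 3.** *Suppose that AS.1 holds and $\gamma>1/2$. Then $f(\theta_k)$ converges almost surely. Moreover, there is a random variable $M^*\ge0$ with $\mathbb P(M^*>\lambda)\le e^{-cm\lambda^2}$ for all $\lambda>0$, such that*
$$\sup_k\|\theta_k\|+\sum_k\tau_k\|\nabla f(\theta_k)\|^2\le C(1+M^*).$$

The next lemma is the main step. Near $\theta^*$, the method locks with a probability that is bounded below uniformly over its entire history.

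**Lemma 4.** *Suppose that AS.1–2 hold and $\mu_1<\beta$. There are constants $r_0\le1/e$, $c_0$ and $C_0\ge1$ with the following property. Let $C_0/\sqrt m\le r\le r_0$ and $J=\lceil C_0\log(1/r)\rceil$. If $\|\theta_t-\theta^*\|\le r$ and $\alpha_tJ\le c_0r$, then*
$$\mathbb P(\text{the method is locked at }t+2J\mid\mathcal F_t)\ge e^{-C_0mr^2}.$$

**Theorem 1 (almost sure failure).** *Suppose that AS.1–2 hold and $\mu_1<\beta$. There are constants $m_0,\bar\alpha,c$ such that the following hold for all $m\ge m_0$.*

*(a) Let $\theta_1$ be arbitrary, and suppose that $\gamma>0$ or $\alpha\le\bar\alpha$. Then almost surely*
$$\liminf_{k\to\infty}\|\nabla f(\theta_k)\|>0 .$$
*If $\gamma>1/2$, the iterates almost surely converge to a non-stationary point.*

*(b) If $\|\theta_1-\theta^*\|\ge r_0$ and $\alpha\le\min\{\bar\alpha,1/m\}$, then with probability at least $1-\exp(-\alpha^{-1/4})$,*
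$$\inf_{k\ge1}\|\nabla f(\theta_k)\|^2\ge c\min\Big\{1,\frac{\log(1/\alpha)}m\Big\}.$$

By (a) and Fatou's lemma, the left side of (1) does not tend to zero for the default $\mu_1,\beta$ and $m\ge m_0$, whatever $\alpha$ is chosen. This refutes Theorem 2 of [1].

The error is in the proof of Lemma 2 there. It lets $\|H^{-1}\|$ grow by at most a factor $1+1/\mu_1$ at each stage of the L-BFGS recursion. This requires the test in Step 5 to hold for the intermediate matrices of that recursion. The algorithm only tests the matrix that was in use when the pair was created.

Changing $\mu_1$ and $\beta$ does not remove the obstruction for large batches.

**Theorem 2 (stalling for all parameters).** *Suppose that AS.1–2 hold, and let $\mu_1,\beta$ be arbitrary. There are an open ball $U$ and constants $\bar\alpha,c,C$ with the following property. Let $\theta_1\in U$ and $\alpha\le\bar\alpha$. Let $\mathcal S_N$ be the event that $H_k\le\mu_1^{k-1}$ and $\|\nabla f(\theta_k)\|\ge c$ for all $k\le N$. Then:*

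*(a) $\mathbb P(\mathcal S_N)\ge1-CNe^{-cm}$.*

*(b) If $\mu_1\le\beta$, then $\mathbb P(\mathcal S_\infty)\ge1-C/\sqrt m$.*

*(c) If every batch is the whole dataset, then $\mathcal S_\infty$ holds. This is also true for the practical pseudocode [1, Algorithm 4], which adds gradient momentum and Hessian-action BFGS.*

The following upper bound shows that both the threshold and the exponential dependence on $m$ are sharp.

**Theorem 3 (matching upper bound).** *Suppose that AS.1 holds, $\mu_1>\beta$ and $\gamma\in(1/2,1)$. For all $\theta_1$, $\alpha>0$ and $m\ge1$, we have $\theta_k\to\theta^*$ almost surely, and*
$$K_m:=\sup_{N\ge1}\ N^{1-\gamma}\cdot\frac1N\sum_{k=1}^N\mathbb E\|\nabla f(\theta_k)\|^2\le e^{Cm}.$$
*If also AS.2 holds, and $\theta_1\in U$ and $\alpha\le\bar\alpha$ are as in Theorem 2, then $K_m=e^{\Theta(m)}$ as $m\to\infty$.*

Theorems 2(b) and 3 together give the threshold. For $\gamma\in(1/2,1)$, **Algorithm 1 converges almost surely to $\theta^*$ for all data satisfying AS.1 and all $\theta_1,\alpha,m$ if and only if $\mu_1>\beta$.**

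## 5 Hidden Layers of Any Width

We now show that stalling requires neither width one nor symmetry. In a hidden layer, the new contribution to $s_k$ is proportional to $H_k$, while $y_k$ is also driven by the motion of the next layer. When $s_k$ is negligible, DD turns the BFGS update into a rank-one contraction, of the kind used in Shor's space dilation methods [15]. The next lemma makes this quantitative.

**Lemma 5.** *Let $H\succ0$, $y\ne0$, $q=y^\top Hy$ and $\kappa\in(0,1]$. Suppose that*
$$q\ge\kappa\|y\|^2\operatorname{tr}H,\qquad \max\{q,|s^\top y|\}\ge\kappa\|s\|\|y\|.$$
*Let $\tilde s$ be given by Step 3, let $H^+$ be the BFGS update with $(\tilde s,y)$, and let $\Delta=13\|s\|/(\mu_1^2\kappa^2\|y\|)$. Then*
$$
\operatorname{tr}H^+\le(1-(1-\mu_1)\kappa)\operatorname{tr}H+\Delta,\qquad \|H^+\|\le\|H\|+\Delta,\qquad \frac{\|\tilde s\|^2}{\tilde s^\top y}\le\mu_1\|H\|+\Delta .
$$

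Consider a network with input $x\in\mathbb R^{d_0}$, hidden activations $t=\tanh(W(x,1))\in\mathbb R^d$, and output $\omega^\top\hat t$, where $\hat t=(t,1)$. The objective is $f(W,\omega)=\frac12\mathbb E(\omega^\top\hat t-z)^2$.

**AS.3.** *The samples $(x,z)$ have a density that is bounded by $\Lambda$ and supported in $[-1,1]^{d_0+1}$. The first $d_0$ columns of the initial matrix $W_1$ have rank $d$.*

**Theorem 4.** *Run Algorithm 1 with full BFGS on both layers. Fix $W_1$, $\Lambda$, $m\ge1$, $\gamma\in(1/2,1]$, the parameters $\mu_1,\mu_2,\lambda_A,\beta$, and $\delta>0$. There is an $\varepsilon>0$ with the following property. Suppose that AS.3 holds and*
$$|\mathbb E[z\mid x]|\le\varepsilon,\qquad\|\omega_1\|\le\varepsilon,\qquad\alpha\le\varepsilon .$$
*Then, with probability at least $1-\delta$, the hidden layer's matrix $H_k$ tends to zero geometrically and*
$$\sum_{k\ge1}\|W_{k+1}-W_k\|\le\alpha .$$
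*If no point $(W_1,\omega)$ is stationary and $\alpha$ is small enough, then $\inf_k\|\nabla f(W_k,\omega_k)\|>0$ on the same event.*

Thus the hidden weights travel a total distance of at most one learning rate, although $\sum_k\alpha_k=\infty$. Appendix C contains the proofs, and shows that for every $W_1$ as in AS.3 there are data satisfying all the hypotheses.

## 6 Conclusion

Double damping does not bound the K-BFGS matrices from below. For logistic regression under AS.1–2, the analyzed variant fails almost surely for large batches when $\mu_1<\beta$. It converges when $\mu_1>\beta$, with a worst-case constant that is exponential in the batch size. In this model a positive floor on $H_k$ removes both effects, since the proof of Lemma 3 then bounds $\sum_k\alpha_k\mathbb E\|\nabla f(\theta_k)\|^2$ uniformly in $m$.

Our results do not contradict the autoencoder experiments of [1]. We leave open small batches when $\mu_1\le\beta$, and the limited-memory method on wide layers without symmetry.

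## References

[1] D. Goldfarb, Y. Ren, A. Bahamou. Practical quasi-Newton methods for training deep neural networks. NeurIPS, 2020. arXiv:2006.08877.

[2] J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. ICML, 2015.

[3] M. J. D. Powell. Algorithms for nonlinear constraints that use Lagrangian functions. *Math. Program.* 14, 1978.

[4] X. Wang, S. Ma, D. Goldfarb, W. Liu. Stochastic quasi-Newton methods for nonconvex stochastic optimization. *SIAM J. Optim.* 27, 2017.

[5] S. Lotfi, T. Bonniot de Ruisselet, D. Orban, A. Lodi. Stochastic damped L-BFGS with controlled norm of the Hessian approximation. arXiv:2012.05783.

[6] D. Li. On the condition number upper bound of the L-BFGS inverse Hessian approximation matrix with a two-sided geometric envelope safeguarding mechanism. arXiv:2607.05836.

[7] Y. Ren, A. Bahamou, D. Goldfarb. Kronecker-factored quasi-Newton methods for deep learning. arXiv:2102.06737.

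[8] Y.-H. Dai. Convergence properties of the BFGS algorithm. *SIAM J. Optim.* 13, 2002.

[9] W. F. Mascarenhas. The BFGS method with exact line searches fails for non-convex objective functions. *Math. Program.* 99, 2004.

[10] R. Diao. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686.

[11] A. Asl, M. L. Overton. Analysis of limited-memory BFGS on a class of nonsmooth convex functions. arXiv:1810.00292.

[12] Y. Xie. BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599.

[13] S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[14] Y. Zhang, C. Chen, N. Shi, R. Sun, Z.-Q. Luo. Adam can converge without any modification on update rules. NeurIPS, 2022.

[15] N. Z. Shor. *Minimization Methods for Non-Differentiable Functions.* Springer, 1985.

[16] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

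## A Non-convergence: Proofs of Lemmas 3–4 and Theorem 1

We write $e_k=\|\theta_k-\theta^*\|$. Each step has length at most $\alpha_kD/\mu_2$.

**Proof of Lemma 3.** Since $\nabla f$ is Lipschitz, (3) gives
$$
f(\theta_{k+1})\le f(\theta_k)-c\tau_k\|\nabla f(\theta_k)\|^2+Z_k+C\alpha_k^2,
$$
where $Z_k=-\tau_k\nabla f(\theta_k)^\top P_k\big(\overline{\nabla f_i(\theta_k)}-\nabla f(\theta_k)\big)$ has conditional mean zero. Hence $f(\theta_k)+C\sum_{j\ge k}\alpha_j^2$ is a nonnegative supermartingale, and it converges.

Each $Z_k$ is a sum of $m$ martingale differences bounded by $C\alpha_k/m$. The maximal Azuma–Hoeffding inequality gives the stated tail for $M^*=\sup_{N\ge0}\sum_{k\le N}Z_k$. Summing the displayed inequality and using $f(\theta)\ge c\|\theta\|$ completes the proof. ∎

**Proof of Lemma 4.** Take $c_0=\mu_2/(3D)$. Then $\theta_t,\dots,\theta_{t+2J+1}$ all lie within $2r$ of $\theta^*$.

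Let $\psi_i=\nabla f_i(\theta^*)$, and let $\zeta_j$ be the average of $\psi_i$ over batch $j$. The $\zeta_j$ are i.i.d. with mean zero, and $\mathbb E\|\zeta_j\|\le R/\sqrt m\le Rr/C_0$. Also,
$$\|p_j+P_j\zeta_j\|\le Cr\qquad(t\le j\le t+2J). \tag{6}$$

Put $k=t+J$ and $q=\mu_1/\beta<1$. The constants $C_1,C_2,C_3$ below depend only on the data and the algorithm's parameters. We set $M=2(C_1+C_2+C_3+1)$, then choose $r_0$ small, and finally choose $C_0$ large. In particular, $C_0$ is large enough that
$$D\sum_{i>J}(i+1)\beta^{i-1}\le r,\qquad \frac{RD\,q^J}{\beta-\mu_1}<r. \tag{7}$$

*Step 1: the old pair becomes small.* Let
$$\mathcal E_1=\Big\{\sum_{i=1}^J(i+1)\beta^{i-1}\|\zeta_{k-i}\|\le r\Big\}.$$
By Markov's inequality, $\mathbb P(\mathcal E_1\mid\mathcal F_t)\ge1/2$. On $\mathcal E_1$, relations (2), (3), (6) and (7) give
$$
|s_{k-1}|+|y_{k-1}|\le\frac{2R\alpha_k}{\mu_2}\sum_{i=1}^{k-1}(i+1)\beta^{i-1}\|p_{k-i}\|\le C_1\alpha_kr .
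$$
Choose an $\mathcal F_k$-measurable sign $\epsilon\in\{\pm1\}$ with $\epsilon y_{k-1}\ge0$. If $\epsilon s_{k-1}>0$, then Lemma 1(iii) applies. So in all cases
$$\epsilon s_{k-1}\le C_1\tau_kr,\qquad \epsilon y_{k-1}\ge0. \tag{8}$$
This bound is on the scale $\tau_k$ of the next step, however small $H_k$ is.

*Step 2: one batch separates the signs.* Let $\eta=-\epsilon MrP_k^{-1}w$. Let $\mathcal E_2$ be the event that batch $k$ satisfies
$$
\|\zeta_k-\eta\|\le r,\qquad \overline{a_i^\top w}\le-\tfrac34,\qquad \overline{\sigma'(a_i^\top\theta^*)a_i^\top w}\ge\tfrac34 .
$$
On $\mathcal E_2$, (6) gives $\|p_k-\epsilon Mrw\|\le Cr$, with $C$ independent of $M$. We also have $|c_{ik}-\sigma'(a_i^\top\theta^*)|\le2Rr$. If $2R^2\|w\|r_0\le1/4$, it follows that $-\epsilon u_k$ and $\epsilon v_k$ are both at least $(M/2-C_2)r$.

Define $b_j=\min\{-\epsilon s_{k+j},\epsilon y_{k+j}\}$. By (8), on $\mathcal E_1\cap\mathcal E_2$ we have
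$$b_0\ge(M/2-C_1-C_2)\tau_kr=(C_3+1)\tau_kr. \tag{9}$$

We bound the probability of $\mathcal E_2$ by a standard change of measure. The matrix $\Sigma=\mathbb E_i[\psi_i\psi_i^\top]$ is positive definite, because each $\psi_i$ is a nonzero multiple of $a_i$. For small $r_0$, the numbers
$$Q(i)=\frac{1+\psi_i^\top\Sigma^{-1}\eta}{n}$$
form a probability distribution. Under $Q$, the mean of $\psi_i$ is $\eta$, and the two means in (5) change by at most $1/8$. Chebyshev's inequality gives
$$Q^{\otimes m}(\mathcal E_2^c)\le\frac{R^2}{mr^2}+\frac{128R^2\|w\|^2}{m}\le\frac12$$
for large $C_0$. The likelihood ratio of $Q^{\otimes m}$ has second moment $(1+\eta^\top\Sigma^{-1}\eta)^m$ under uniform sampling. By Cauchy–Schwarz,
$$\mathbb P(\mathcal E_2\mid\mathcal F_k)\ge\tfrac14(1+\eta^\top\Sigma^{-1}\eta)^{-m}\ge\tfrac14e^{-CM^2mr^2}.$$

*Step 3: the signs persist until the method locks.* Let $\mathcal E_3=\{\sum_{i=1}^Jq^i\|\zeta_{k+i}\|\le r\}$. This event is independent of $\mathcal F_{k+1}$ and has probability at least $1/2$. On it, (6) gives $R\sum_{i=1}^Jq^i\|p_{k+i}\|\le C_3r$.

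Suppose that all three events occur and that $b_0,\dots,b_{j-1}>0$, where $j\le J$. Lemma 1(ii) gives $\tau_{k+i}\le\mu_1^i\tau_k$ for $i\le j$. By (2) and (9),
$$\beta^{-j}b_j\ge b_0-R\tau_k\sum_{i=1}^jq^i\|p_{k+i}\|\ge\tau_kr .$$
By induction, $b_J\ge\beta^J\tau_kr$ and $\tau_{k+J+1}\le\mu_1^J\tau_k$. By (7), the method is locked at $k+J$.

The three events have joint conditional probability at least $\frac1{16}e^{-CM^2mr^2}$. Since $mr^2\ge1$, this is at least $e^{-C_0mr^2}$ for large $C_0$. ∎

**Proof of Theorem 1.** Let $m_0=(C_0/r_0)^2$.

(a) Let $\mathcal L$ be the event that the method eventually locks. For all large $t$, Lemma 4 with $r=r_0$ gives $\mathbb P(\mathcal L\mid\mathcal F_t)\ge e^{-C_0mr_0^2}$ whenever $e_t\le r_0$. By Lévy's zero–one law, $\mathbb P(\mathcal L\mid\mathcal F_t)\to\mathbf 1_{\mathcal L}$. So almost surely either $e_t>r_0$ for all large $t$, or the method locks and converges to some $\theta_\infty$.

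By (4), it remains to show that $\mathcal Z=\mathcal L\cap\{\theta_\infty=\theta^*\}$ is a null event. Suppose that the method locked before iteration $k$ and that $e_k\le1$. By AS.1, there is an $i$ such that $\tilde a=(2z_i-1)a_i$ satisfies $\tilde a^\top(\theta_k-\theta^*)\ge0$.

With conditional probability $n^{-mT}$, the next $T$ batches contain only point $i$. During these steps,
$$p_j=|\sigma(a_i^\top\theta_j)-z_i|\,P_j\tilde a .$$
Each of them therefore increases $\tilde a^\top\theta$, and the first does so by at least $c\tau_k$. All later steps together change $\tilde a^\top\theta$ by at most $RD\tau_k\mu_1^T/(1-\mu_1)$. For a sufficiently large constant $T$, this is less than $c\tau_k$, and so $\theta_\infty\ne\theta^*$.

Hence, on $\mathcal Z$, we have $\mathbb P(\mathcal Z\mid\mathcal F_k)\le1-n^{-mT}$ for all large $k$. Lévy's law gives $\mathbb P(\mathcal Z)=0$.

If $\gamma>1/2$, Lemma 3 now implies $\sum_k\tau_k<\infty$ almost surely. So the iterates converge, and their limit is non-stationary.

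(b) Put
$$r^2=\min\Big\{r_0^2,\frac{\log(1/\alpha)}{8C_0m}\Big\},\qquad B=\lceil\alpha^{-3/8}\rceil .$$
For small $\bar\alpha$, we have $r\ge C_0/\sqrt m\ge\alpha^{1/2}$. Hence $J=O(\log(1/\alpha))$ and $\alpha J\le c_0r$. Also $e^{-C_0mr^2}\ge\alpha^{1/8}$.

Let $t\ge2$ be the first index with $e_t\le r/2$; if there is none, (4) finishes the proof. Starting at $t$, form $B$ consecutive blocks of $2J+1$ iterations. For small $\bar\alpha$,
$$\frac{D\alpha}{\mu_2}\Big(1+B(2J+1)+\frac1{1-\mu_1}\Big)=O\big(\alpha^{5/8}\log(1/\alpha)\big)\le\frac r4. \tag{10}$$
So every block starts within $r$ of $\theta^*$. By Lemma 4, the probability that no block locks the method is at most $(1-\alpha^{1/8})^B\le\exp(-\alpha^{-1/4})$.

If some block locks it, then (10) bounds the length of the entire path from $\theta_{t-1}$ onward. Since $e_{t-1}>r/2$, we obtain $\inf_ke_k\ge r/4$. Now apply (4). ∎

## B Dependence on the Batch Size: Proofs of Theorems 2–3

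**Proof of Theorem 2.** The gradient maps a neighborhood of $\theta^*$ diffeomorphically onto a neighborhood of 0. For small $\delta>0$, there is therefore a point $\theta^\circ$ near $\theta^*$ with $-P_1\nabla f(\theta^\circ)=\delta w$. By (5) and continuity,
$$u^\circ:=\delta\,\mathbb E_i[a_i^\top w]<0<v^\circ:=\delta\,\mathbb E_i[\sigma'(a_i^\top\theta^\circ)a_i^\top w].$$

Let $\xi_k$ be the Euclidean distance between the average over batch $k$ and the dataset average of
$$\big(a_i,\ \sigma'(a_i^\top\theta^\circ)a_i,\ \nabla f_i(\theta^\circ),\ a_ia_i^\top\big).$$
The $\xi_k$ are i.i.d., and $\mathbb E\xi_k\le C/\sqrt m$. Put $\chi_k=\xi_k+\sum_{j<k}\beta^{k-1-j}\xi_j$. Then $\|P_k-P_1\|\le\lambda_A^{-2}\|A_k-A_1\|\le\lambda_A^{-2}\chi_k$. Consequently, if $\theta_k$ and $\theta_{k+1}$ lie within $2\kappa$ of $\theta^\circ$, then
$$|u_k-u^\circ|+|v_k-v^\circ|\le C_4(2\kappa+\chi_k). \tag{11}$$

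Choose $\kappa$ so small that $3C_4\kappa<\min\{|u^\circ|,v^\circ\}$ and $\|\nabla f\|\ge c$ within $2\kappa$ of $\theta^\circ$. Let $U$ be the open ball of radius $\kappa$ about $\theta^\circ$, and let $\bar\alpha=(1-\mu_1)\kappa/D$.

Suppose that $s_j<0<y_j$ for all $j<k$. Then $H_j\le\mu_1^{j-1}$ for $j\le k$, and $\theta_1,\dots,\theta_{k+1}$ lie within $2\kappa$ of $\theta^\circ$. By (2) and (11), we also have $s_k<0<y_k$, provided that
$$\sum_{j\le k}\beta^{k-j}\tau_j\chi_j\le\kappa\sum_{j\le k}\beta^{k-j}\tau_j. \tag{12}$$
So it suffices to verify (12) at each stage of this induction. Let $\kappa'=(1-\beta)\kappa/2$.

(a) If $\xi_j\le\kappa'$ for all $j\le N$, then $\chi_j\le\kappa$ for all $j\le N$. By Hoeffding's inequality and a union bound, this has probability at least $1-CNe^{-cm}$.

(b) If $\mu_1\le\beta$, the weights $\beta^{k-j}\tau_j$ are nonincreasing in $j\le k$. The weighted average of the $\chi_j$ is then a convex combination of the averages $l^{-1}\sum_{j\le l}\chi_j$. Each of these is at most $\frac2{1-\beta}\,l^{-1}\sum_{j\le l}\xi_j$. The maximal inequality for i.i.d. averages gives
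$$\mathbb P\Big(\sup_l\frac1l\sum_{j\le l}\xi_j>\kappa'\Big)\le\frac{\mathbb E\xi_1}{\kappa'}\le\frac C{\sqrt m}.$$
Outside this event, (12) holds at every stage.

(c) With full batches, $\chi_k=0$. In [1, Algorithm 4], the input factor starts at $P_1$. Every Hessian-action pair then already satisfies the secant equation for $P_1$, so this factor never changes. The momentum gradient is $1-\beta^k$ times a convex combination of past gradients. Hence $\|p_k\|\le D$, and (11) holds for $(u_k,v_k)/(1-\beta^k)$. The same induction applies. ∎

**Proof of Theorem 3.** We first show that $H_k$ can recover from any history. Let $T_k=\lceil K(1+\|\theta_k\|)\rceil$ for a large constant $K$. Let $\mathcal R_k$ be the event that batches $k,\dots,k+T_k-1$ contain only point 1. Then $\mathbb P(\mathcal R_k\mid\mathcal F_k)=n^{-mT_k}$. We claim that
$$H_{k+T_k}\ge1\quad\text{on }\mathcal R_k. \tag{13}$$

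Write $T=T_k$ and $l=k+T-1$. For $k\le j\le l$,
$$u_j=\big(z_1-\sigma(a_1^\top\theta_j)\big)\,a_1^\top P_ja_1,\qquad v_j=c_{1j}u_j .$$
These numbers all have the same sign, and $|u_j|\ge4|v_j|$. The iterates move by at most $CT^{1-\gamma}$ during these steps, so
$$|v_l|\ge\exp\big(-C(1+\|\theta_k\|+T^{1-\gamma})\big).$$

By Lemma 1 and (3), $\tau_{l-i}\le(i+1)\mu_1^{-i}\tau_l$. Since $\beta<\mu_1$, the iterations before $k$ contribute to each of $s_l$ and $y_l$ at most
$$RD\,\tau_l\sum_{i\ge T}(i+1)(\beta/\mu_1)^i\le C\tau_le^{-cT}$$
in absolute value. For large $K$, this is at most $\tau_l|v_l|/2$.

Put $V=\sum_{j=k}^l\beta^{l-j}\tau_j|v_j|\ge\tau_l|v_l|$. Then $s_l$ and $y_l$ have the same sign, $|s_l|\ge7V/2$, and $0<|y_l|\le3V/2$. Lemma 1 gives (13).

On $\mathcal R_k$, (13) and (3) give $\alpha_k\le(T_k+1)\tau_{k+T_k}$. Since $\nabla f$ is Lipschitz,
$$\alpha_k\|\nabla f(\theta_k)\|^2\le2(T_k+1)\,\tau_{k+T_k}\|\nabla f(\theta_{k+T_k})\|^2+C\alpha_k^3T_k^2 .$$
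Let $T^*=\sup_kT_k$ and $S=\sum_k\tau_k\|\nabla f(\theta_k)\|^2$. By Lemma 3, both are at most $C(1+M^*)$. Each index equals $k+T_k$ for at most $T^*$ values of $k$. Therefore
$$
\begin{aligned}
\sum_k\alpha_k\mathbb E\|\nabla f(\theta_k)\|^2
&=\mathbb E\sum_kn^{mT_k}\mathbf 1_{\mathcal R_k}\,\alpha_k\|\nabla f(\theta_k)\|^2\\
&\le C\,\mathbb E\big[n^{mT^*}(T^*)^2(1+S)\big]\le\mathbb E\,e^{C'm(1+M^*)}\le e^{C''m}.
\end{aligned}
$$
The last step integrates the tail bound $e^{-cm\lambda^2}$. Since $\alpha_k\ge\alpha N^{-\gamma}$ for $k\le N$, the bound on $K_m$ follows.

Because $\sum_k\alpha_k=\infty$, we also get $\liminf_k\|\nabla f(\theta_k)\|=0$ almost surely. By (4) and the convergence of $f(\theta_k)$, we have $f(\theta_k)\to f(\theta^*)$, and hence $\theta_k\to\theta^*$.

For the lower bound, apply Theorem 2(a) with $N=\lfloor e^{cm}/(2C)\rfloor$, where $c,C$ are the constants of that theorem. For large $m$, we have $N\ge1$ and $\mathbb P(\mathcal S_N)\ge1/2$. Thus $K_m\ge c^2N^{1-\gamma}/2=e^{\Omega(m)}$. ∎

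## C Hidden Layers: Proofs of Lemma 5 and Theorem 4

**Proof of Lemma 5.** Scale the pair so that $\|y\|=1$. Put
$$b=Hy,\qquad e=s-\frac{s^\top y}q\,b,\qquad \lambda=\frac{\tilde s^\top y}{q}=\max\Big\{\mu_1,\frac{s^\top y}q\Big\}.$$
Then $\tilde s=\lambda b+\vartheta e$. Substituting into the BFGS formula gives
$$
H^+=H-(1-\mu_1)\frac{bb^\top}q+E,
$$
where
$$
E=(\lambda-\mu_1)\frac{bb^\top}q+\frac\vartheta q(eb^\top+be^\top)+\frac{(1+\lambda)\vartheta^2}{\lambda^2q}ee^\top .
$$
We have $q^2\le\|b\|^2\le q\|H\|\le q^2/\kappa$. Also $0\le\lambda-\mu_1\le\|s\|/q$ and $\|e\|\le2\|s\|/\sqrt\kappa$. Moreover,
$$\frac{\vartheta}{\lambda q}\le\frac1{\mu_1\max\{q,|s^\top y|\}}. \tag{14}$$
Indeed, if $\vartheta=1$, the left side is $1/s^\top y$, and $s^\top y\ge\mu_1q$. Otherwise it equals $(1-\mu_1)/(\mu_1(q-s^\top y))$, and $q-s^\top y\ge(1-\mu_1)\max\{q,|s^\top y|\}$.

Using (14), $\vartheta\le1$ and $(1+\lambda)/\lambda\le2/\mu_1$, the three terms of $E$ have nuclear norms at most
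$$\frac{\|s\|}{\kappa},\qquad \frac{4\|s\|}{\kappa},\qquad \frac{8\|s\|}{\mu_1^2\kappa^2}.$$
These sum to at most $\Delta$. Since $\|b\|^2/q\ge q\ge\kappa\operatorname{tr}H$, the first two claims follow. The third follows from the same three bounds and
$$\frac{\|\tilde s\|^2}{\tilde s^\top y}=\lambda\frac{\|b\|^2}q+\frac{2\vartheta\,e^\top b}q+\frac{\vartheta^2\|e\|^2}{\lambda q}.\qquad∎$$

We use the following consequence of the Carbery–Wright inequality [16] and the equivalence of norms on polynomials. If a polynomial $Q$ of degree at most 7 on $[-1,1]^N$ has a coefficient of magnitude at least $c>0$, then
$$\operatorname{vol}\{|Q|\le\lambda\}\le C(N,c)\,\lambda^{1/7}\qquad\text{for all }\lambda>0. \tag{15}$$

**Proof of Theorem 4.** Here constants depend on $W_1,\Lambda,m,\gamma,\mu_1,\mu_2,\lambda_A,\beta$. They do not depend on $\varepsilon$ or $\alpha$.

In the output layer $g=h-z$, so its pairs satisfy $y=s$ and its BFGS factor always equals 1. From now on, $g,s_k,y_k,H_k$ refer to the hidden layer. The coordinates of $g$ are
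$$g(W,\omega)_j=(\omega^\top\hat t-z)\,(\omega)_j\,(1-t_j^2),\qquad j\le d .$$

Put $\eta=\sqrt\varepsilon$, $T_k=\operatorname{tr}H_k$ and $V_k=\sum_{i=0}^{k-1}(i+1)\beta^iT_{k-i}$. Let
$$y_k^0=\beta y_{k-1}+\overline{g(W_k,\omega_{k+1})-g(W_k,\omega_k)},$$
which is the value $y_k$ would have if only the output layer moved. Let $v'$ be a unit top eigenvector of $H_k$. Let $v''$ be a unit vector parallel to $s_{k-1}$, chosen arbitrarily if $s_{k-1}=0$. Both are taken $\mathcal F_k$-measurable. For a large constant $K$, define
$$X_k=\min\Big\{1,\frac{|v'^\top y_k^0|}{\alpha_k},\frac{|v''^\top y_k^0|}{\alpha_k}\Big\},\qquad \Delta_k=K\eta V_kX_k^{-7}.$$
Call $k$ *regular* if $\|\omega_j\|\le\eta$ for all $j\le k$ and $\sum_{j<k}\Delta_j\le1-\mu_1$. This event belongs to $\mathcal F_k$, and the regular indices form an initial segment containing 1.

*Step 1: deterministic estimates.* We prove by induction that every regular $k$ satisfies
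$$\|H_k\|\le1+\sum_{j<k}\Delta_j\le2,\qquad \sum_{j<k}\|W_{j+1}-W_j\|\le\alpha\sum_{j<k}\Delta_j\le\alpha, \tag{16}$$
and that whenever $k+1$ is regular,
$$T_{k+1}\le(1-cX_k^3)T_k+\Delta_k. \tag{17}$$

Let $k$ be regular, and assume (16) up to $k$. Then $\|g\|\le C\eta$, so for large $K$,
$$\|W_{k+1}-W_k\|\le C\eta\alpha_kT_k\le\alpha\Delta_k,\qquad \|\omega_{k+1}-\omega_k\|\le C\alpha_k .$$
The same bounds hold at earlier indices. Since $g$ is smooth and $\alpha_{k-i}\le(i+1)\alpha_k$,
$$
\|s_k\|\le C\eta\alpha_kV_k,\qquad\|y_k\|\le C\alpha_k,\qquad \|s_k-\beta s_{k-1}\|+\|y_k-y_k^0\|\le C\eta\alpha_kT_k. \tag{18}
$$

Now suppose that $k+1$ is regular. Then $\Delta_k\le1$, so $X_k\ge X_k^7\ge K\eta T_k$. For large $K$, (18) shows that $|v'^\top y_k|$ and $|v''^\top y_k|$ are both at least $\alpha_kX_k/2$. The first of these bounds gives
$$q:=y_k^\top H_ky_k\ge\frac{\alpha_k^2X_k^2T_k}{4d}\ge cX_k^2\|y_k\|^2T_k .$$
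The second gives $\beta\|s_{k-1}\|\alpha_kX_k/2\le|s_k^\top y_k|+C\alpha_k^2T_k$. Hence
$$\|s_k\|\|y_k\|\le C\alpha_k\beta\|s_{k-1}\|+C\alpha_k^2T_k\le CX_k^{-3}\max\{q,|s_k^\top y_k|\}.$$

So Lemma 5 applies with $\kappa=cX_k^3$, where $c$ does not depend on $K$. Its error term satisfies $\Delta\le C\eta V_kX_k^{-7}\le\Delta_k$ for large $K$. Its third conclusion gives
$$\frac{\|\tilde s\|^2}{\tilde s^\top y_k}\le\mu_1+\sum_{j\le k}\Delta_j\le1\le\frac1{\mu_2}.$$
Thus Step 4 of Algorithm 1 leaves $y_k$ unchanged, and the test in Step 5 passes. The other two conclusions of Lemma 5 give (17) and complete the induction for (16).

*Step 2: $X_k$ is rarely small.* Condition on $\mathcal F_k$ with $k$ regular. For small $\varepsilon$, (16) keeps $W_k$ in a fixed compact set of matrices satisfying the rank condition of AS.3. Hence the variables $(t,z)$ of the $m$ samples have a joint density bounded by a constant on $[-1,1]^{m(d+1)}$.

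Fix a unit vector $v$, and let $P$ be the output layer's current input factor. Since
$$\omega_{k+1}=\omega_k-\alpha_kP\,\overline{(\omega_k^\top\hat t-z)\hat t},$$
the quantity $v^\top(y_k^0-\beta y_{k-1})/\alpha_k$ is a polynomial of degree at most 7 in these variables. Its coefficients are polynomials in $(v,P,\omega_k,\alpha_k)$. At $\omega_k=0$ and $\alpha_k=0$, it equals
$$-\sum_{j=1}^dv_j\;\overline{z(1-t_j^2)}\;\big(P\,\overline{z\hat t}\big)_j .$$
Here the coefficient of $z^2t_j^3$, in the variables of the first sample, is $v_jP_{jj}/m^2$. Some $j$ has $|v_j|\ge d^{-1/2}$, and $(d+1+\lambda_A)^{-1}I\preceq P\preceq\lambda_A^{-1}I$. For small $\varepsilon$, this coefficient therefore stays bounded away from zero at the actual values of $\omega_k$ and $\alpha_k$.

Adding the constant $\beta v^\top y_{k-1}/\alpha_k$ does not change this coefficient. Applying (15) with $v=v'$ and $v=v''$ gives
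$$\mathbb P(X_k\le\lambda\mid\mathcal F_k)\le C\lambda^{1/7}.$$
Let $\nu=1/50$, so that $7\nu<1/7$. For regular $k$ and some constant $c_1\in(0,1)$, we conclude that
$$\mathbb E[X_k^{-7\nu}\mid\mathcal F_k]\le C,\qquad \mathbb E[(1-cX_k^3)^\nu\mid\mathcal F_k]\le1-c_1 .$$

*Step 3: geometric decay.* Let $b_k=\mathbb E[T_k^\nu;\ k\text{ regular}]$. By (17) and the subadditivity of $x\mapsto x^\nu$,
$$
b_{k+1}\le(1-c_1)b_k+\mathbb E[\Delta_k^\nu;\ k\text{ regular}],
$$
$$
\mathbb E[\Delta_k^\nu;\ k\text{ regular}]\le C\eta^\nu\sum_{i=0}^{k-1}\big((i+1)\beta^i\big)^\nu b_{k-i}.
$$
Fix $\rho\in(\max\{1-c_1,\beta^\nu\},1)$. For small $\eta$, induction gives $b_k\le d^\nu\rho^{k-1}$. It follows that $\mathbb E\sum_{k\text{ regular}}\Delta_k^\nu\le C\eta^\nu$. By subadditivity and Markov's inequality,
$$\mathbb P\Big(\sum_{k\text{ regular}}\Delta_k>1-\mu_1\Big)\le C\eta^\nu. \tag{19}$$

*Step 4: the output weights stay small.* Let $\tilde f=\frac12\mathbb E(\omega^\top\hat t-\mathbb E[z\mid x])^2$, which differs from $f$ by a constant. At a regular index, the step has length at most $C\alpha_k$. It equals $-\alpha_k$ times an $\mathcal F_k$-measurable positive definite matrix applied to an unbiased gradient. Hence
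$$\tilde f(W_k,\omega_k)+C\sum_{j\ge k}\alpha_j^2,$$
stopped at the first irregular index, is a nonnegative supermartingale. Its initial value is at most $C\varepsilon^2$.

Up to and including that index, $\|W_k-W_1\|\le C\alpha$. So $t$ has a bounded density, and (15) applied to affine functions gives $\mathbb E[\hat t\hat t^\top]\succeq cI$. Thus $\|\omega_k\|>\eta$ implies $(2\tilde f)^{1/2}\ge c\eta-\varepsilon\ge c\eta/2$. By the maximal inequality for nonnegative supermartingales, this occurs with probability at most $C\varepsilon^2/\eta^2=C\varepsilon$.

Together with (19), this shows that all indices are regular with probability at least $1-C\eta^\nu-C\varepsilon$. This exceeds $1-\delta$ for small $\varepsilon$. On this event, (16) bounds the path length. The bound $b_k\le d^\nu\rho^{k-1}$ and the Borel–Cantelli lemma show that $T_k\to0$ geometrically, almost surely on this event.

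Finally, suppose that no point $(W_1,\omega)$ is stationary. By compactness, $\|\nabla f\|$ is bounded away from zero on $\{\|W-W_1\|\le\alpha,\ \|\omega\|\le1\}$ for small $\alpha$. On the above event, this set contains all the iterates. ∎

**Data Satisfying the Hypotheses.** Let $x$ be uniform on $[-1,1]^{d_0}$, and let $t=\tanh(W_1(x,1))$. Let $\pi(x)$ be the residual of $1-t_1^2$ after $L^2$ projection onto the span of the coordinates of $\hat t$. It is bounded, and it is nonzero because $t$ has a density. Set
$$z=\varepsilon'(t_1+\pi(x))+\zeta,$$
where $\zeta$ is independent of $x$ and uniform on $[-1/2,1/2]$.

For small $\varepsilon'>0$, AS.3 holds with $\Lambda=1$, and $|\mathbb E[z\mid x]|\le\varepsilon$. At $W=W_1$, the equation $\nabla_\omega f=0$ forces $\omega=(\varepsilon',0,\dots,0)$. The derivative of $f$ with respect to the first hidden bias is then $-\varepsilon'^2\,\mathbb E[\pi^2]\ne0$. So no point $(W_1,\omega)$ is stationary.
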